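# The Computational Price of Gross Corruption in Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how strong a low-rank tensor must be if it is to be recovered from Gaussian noise and gross corruption. The tensor has order $K\ge3$, $N=n^K$ entries, multilinear rank $r$, a Gaussian core and Haar factors. An adversary who sees the data changes $s$ entries. Up to logarithmic factors, and whenever $s$ is large enough to matter, the squared Frobenius norm needed for consistent recovery is $r^K+s^2/N$. We give a polynomial-time estimator that succeeds above
$$r^K+\frac{s^2}{N}+\min_{2\le j\le K-1} r^{j/2}\Big(\sqrt N+\frac{s}{n^{j/2}}\Big),$$
and prove a matching lower bound against low-degree polynomials, for every order and rank. The lower bound holds even when the corrupted locations are random. As a consequence, an amount of corruption that costs nothing statistically can open a polynomial computational gap in a problem that otherwise has none.

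## 1 Introduction

Multiway data such as videos, trade flows and collections of images usually contain errors of two kinds. Every entry is slightly noisy, and some entries are simply wrong. Gu, Gui and Han [18] modeled this by
$$\mathcal Y=\mathcal W+\mathcal V+\mathcal E, \tag{1}$$
where $\mathcal W\in(\mathbb R^n)^{\otimes K}$ has rank at most $r$ in every mode, $\mathcal V$ has at most $s$ nonzero entries of arbitrary size, and $\mathcal E$ has i.i.d. Gaussian entries. We scale the noise variance to one and write $N=n^K$. They asked which combinations of size, rank and corruption permit accurate recovery. For a convex program, under a restricted eigenvalue condition, they obtained squared error of order $rn^{K-1}+s\log N$.

We study their question for arbitrary estimators and for efficient ones. The signal is drawn from the random ensemble used in their experiments, with $\mathbb E\|\mathcal W\|_F^2=\Lambda$. The corruption may depend on both $\mathcal W$ and $\mathcal E$. Put
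$$a_j=r^{j/2}\sqrt N,\qquad b_j=s\,(r/n)^{j/2},\qquad d_j=r^jn^{K-j},$$
and
$$\Lambda_{\rm stat}=r^K+rn+\frac{s^2}{N},\qquad
\Lambda_{\rm comp}=r^K+\frac{s^2}{N}+\min_{2\le j\le K-1}(a_j+b_j). \tag{2}$$
Up to logarithmic factors, we show that $\Lambda_{\rm stat}$ is the statistical threshold, that a semidefinite program succeeds above $\Lambda_{\rm comp}$, and that between the two the adversary can make the data look like pure noise to all low-degree polynomials. The lower bounds assume $s\ge\sqrt{rnN}$. For smaller $s$, both quantities in (2) are within a constant factor of their values at $s=0$.

One might expect the costs of computation and corruption to add, which would give $r^K+r\sqrt N+s^2/N$. This is correct for bounded rank and can be wrong by a polynomial factor when the rank grows. For third-order tensors,
$$\Lambda_{\rm comp}=r^3+rn^{3/2}+\frac{rs}{n}+\frac{s^2}{n^3}.$$
The term $rs/n$ appears only when efficiency and robustness are required together.

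The minimum in (2) has a simple explanation. If we project $j$ modes of the data onto the true subspaces, the signal shows up as an excess $\Lambda$ over the noise energy $d_j$. An efficient search over subspaces can produce a spurious excess $a_j$, and the adversary can remove energy $b_j$. Projecting more modes therefore makes the statistic harder to corrupt but also harder to optimize. Our estimator balances these two effects, and the lower bound shows that low-degree methods cannot avoid the trade-off.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results, Section 5 discusses computation, Section 6 gives examples, and Section 7 concludes. All proofs are in the appendices.

## 2 Related Work

Separating a low-rank matrix from a sparse one was studied in [9, 10], and with dense noise in [1]. For tensors, the convex analysis of [18] was followed by nonconvex methods for CP rank [2] and multilinear rank [8, 14]. Shen and Xia [25] obtained minimax error rates under Huber contamination, with error proportional to the corrupted fraction. Their corruption term corresponds to $s^2/N$ in (2). These works give sufficient conditions for particular algorithms. To our knowledge, the signal strength needed for efficient recovery under corruption has not been determined for growing rank.

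Without corruption, the computational scale $\sqrt N$ is well known for rank one [24, 19, 20, 17]. Zhang and Xia [26] established statistical and computational limits for the Tucker model. Sum-of-squares methods for rank-one tensor PCA with outliers appear in [16].

Robustness is known to create computational barriers in mean estimation [13], regression [12] and sparse PCA [15]. The last of these is closest in spirit. It shows that algorithms based on certificates survive adversarial perturbations, while more fragile algorithms need not.

We borrow several tools. Hiding a planted structure by lowering a variance is the quiet planting idea of [6]. Our adversary uses a sequential coupling in the manner of Marton [21], restricted to random locations as in the tampering attacks of [4]. Our relaxation uses the realignment criterion from quantum information [11], analyzed for random states in [3], together with the Cauchy–Schwarz step for odd-order tensors from [19, 7]. The new parts are the family of partial projections, the robust estimator built on it, and the matching family of hard distributions.

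## 3 Notation and Background

The order $K\ge3$ is fixed and $n\to\infty$. The parameters $1\le r\le n$, $0\le s\le N$ and $\Lambda>0$ may depend on $n$ and are known to the estimator. Constants $C$ depend only on $K$. We write $x\lesssim y$ for $x\le C(\log n)^Cy$, and we set $\ell=(\log n)^K$. "With high probability" means with probability $1-o(1)$.

Tensors are identified with vectors in $\mathbb R^N$, with entrywise norms $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$. The Kronecker product $A_1\otimes\dots\otimes A_K$ applies $A_k$ to mode $k$, and $\mathcal X\times_kA$ applies $A$ to mode $k$ alone. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{S_1}$ is the nuclear norm. All projectors are orthogonal.

The *random ensemble* is
$$\mathcal W=(U_1\otimes\dots\otimes U_K)\,\mathcal G. \tag{3}$$
Here the $U_k$ are independent Haar $n\times r$ matrices with orthonormal columns, and $\mathcal G\in(\mathbb R^r)^{\otimes K}$ has i.i.d. $N(0,\beta)$ entries with $\beta=\Lambda/r^K$. The factors, core and noise are independent. We write $\Pi_k=U_kU_k^\top$ and $\Pi=\Pi_1\otimes\dots\otimes\Pi_K$. An estimator is *consistent* if $\|\widehat{\mathcal W}-\mathcal W\|_F^2/\Lambda\to0$ in probability against every, possibly randomized, adversary.

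Besides Gaussian concentration, we use three standard facts.

**(F1)** If $X_1,X_2,\dots$ are martingale differences taking values in $d\times d$ matrices, then
$$\mathbb E\Big\|\sum_iX_i\Big\|^2\le C\log(2d)\sum_i\mathbb E\|X_i\|^2.$$
This follows from the uniform smoothness of Schatten norms [5, 23].

**(F2)** If $f$ is 1-Lipschitz on $SO(n)$ in Frobenius norm, then under Haar measure $\|f-\mathbb Ef\|_{L^u}\le C\sqrt{u/n}$ for all $u\ge1$ [22].

**(F3)** Consider multilinear forms in at most $K+1$ arguments, ranging over unit balls of normed spaces of total dimension $d$. There is a set of $e^{Cd}$ points, a product of nets, on which every such form attains half its maximum.

Apply (F3) to the core and factors of a Tucker decomposition. A union bound shows that a centered Gaussian tensor $\mathcal E$ with covariance at most $2I$ satisfies, with high probability,
$$\|(\Gamma_1\otimes\dots\otimes\Gamma_K)\mathcal E\|_F^2\le C(r^K+rn)
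\quad\text{for all projectors $\Gamma_k$ of rank at most }2r. \tag{4}$$

## 4 Main Results

We first define the estimator. It depends on a level $j\in\{2,\dots,K-1\}$.

**Plausible clean data.** Let $\tau=\ell(1+\sqrt{\Lambda/N})$, and let $\bar{\mathcal Y}$ be $\mathcal Y$ clipped entrywise to $[-\tau,\tau]$. Put
$$\mathfrak B=\{\mathcal X:\ \|\mathcal X\|_\infty\le\tau,\ \ \|\mathcal X-\bar{\mathcal Y}\|_1\le2s\tau\}.$$

**Relaxed product projectors.** Let $h=\lfloor j/2\rfloor$, $m=n^h$ and $p=n^{j-2h}\in\{1,n\}$. Group the first $j$ modes so that they are indexed by $(x,y,i)\in[m]\times[m]\times[p]$. We use two rearrangements of entries.

- For an $n^j\times n^j$ matrix $P$, the matrix $P^\flat$ has the entry $P_{(x,y,i),(x',y',i')}$ in row $(i,i')$ and column $((x,x'),(y,y'))$.
- For a matrix $M$ indexed by pairs $(u,v)$ with $u,v\in[m]^2$, the realignment $M^R$ has the entry $M_{(u,v),(u',v')}$ in row $(u,u')$ and column $(v,v')$.

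Let $\mathfrak K$ be the set of symmetric $P$ for which there exist symmetric matrices $P_1\in\mathbb R^{n\times n}$, $Z$ and $M$ with
$$0\preceq P\preceq P_1\otimes I,\quad P_1\preceq I,\quad \operatorname{tr}P\le r^j,\quad \operatorname{tr}P_1\le r,\quad \max_i(P_1)_{ii}\le \ell r/n, \tag{5}$$
$$\begin{pmatrix}Z&P^\flat\\ (P^\flat)^\top&M\end{pmatrix}\succeq0,\qquad \operatorname{tr}Z\le1,\qquad \operatorname{tr}M\le r^j,\qquad \|M^R\|_{S_1}\le r^j. \tag{6}$$

**The program.** For a projector $\Gamma$ on the last $K-j$ modes, solve
$$\max_{P\in\mathfrak K,\ \mathcal F,\ t}\quad 2\min_{\mathcal X\in\mathfrak B}\langle\mathcal F,\mathcal X\rangle-t
\qquad\text{subject to}\qquad
\begin{pmatrix}P\otimes\Gamma&\mathcal F\\ \mathcal F^\top&t\end{pmatrix}\succeq0. \tag{7}$$
This program seeks a relaxed projector that captures much energy from every plausible clean data set. We use it in two steps.

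1. Solve (7) with $\Gamma=I$. Let $\widehat\Pi_1$ project onto the eigenvectors of $P_1$ with eigenvalue at least $1/2$. Repeat with the modes shifted cyclically to obtain $\widehat\Pi_2,\dots,\widehat\Pi_K$.
2. Solve (7) with $\Gamma=\widehat\Pi_{j+1}\otimes\dots\otimes\widehat\Pi_K$, and output $\widehat{\mathcal W}=\mathcal F$.

### 4.1 Deterministic Bounds

**Assumption 1.** There are rank-$r$ projectors $\Pi_k$ with $(\Pi_1\otimes\dots\otimes\Pi_K)\mathcal W=\mathcal W$, and the following hold.

(i) $\max_{k,i}(\Pi_k)_{ii}\le\ell r/n$, $\ \|\mathcal W\|_F^2\le\ell\Lambda$, and $\|\mathcal W\|_\infty\le\ell\sqrt{\Lambda/N}$.

(ii) For all unit vectors $z_{j+1},\dots,z_K$ and all $J\subset[n]^j$ with $|J|\le r$,
$$\sum_{\omega\in J}\langle\mathcal W,\ e_\omega\otimes z_{j+1}\otimes\dots\otimes z_K\rangle^2\le\frac{\ell^2r\Lambda}{n^jr^{K-j}}.$$

Part (i) consists of the usual incoherence and spikiness conditions. Part (ii) says that contractions of $\mathcal W$ have few large entries, and it is needed only for Step 2.

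We measure the noise by three quantities, each maximized over the cyclic shifts of the modes:
$$
\begin{aligned}
\nu_1&=\sup_{P\in\mathfrak K}\big|\langle\mathcal E,(P\otimes I)\mathcal E\rangle-n^{K-j}\operatorname{tr}P\big|,\\
\nu_2&=\sup_{P\in\mathfrak K,\ \Gamma_k}\langle\mathcal E,(P\otimes\Gamma_{j+1}\otimes\dots\otimes\Gamma_K)\mathcal E\rangle,\\
\nu_3&=\|(\Pi_1\otimes\dots\otimes\Pi_j\otimes I)\mathcal E\|_\infty .
\end{aligned}
$$
In $\nu_2$, the $\Gamma_k$ range over projectors of rank at most $2r$.

**Theorem 1.** *Suppose that Assumption 1(i) holds and $\|\mathcal E\|_\infty\le\ell$. For every $s$-sparse $\mathcal V$ and every $k$,*
$$\|\mathcal W-\mathcal W\times_k\widehat\Pi_k\|_F^2\ \lesssim\ \eta:=\nu_1+\sqrt{\Lambda\nu_2}+s\tau\big(\sqrt{\Lambda/N}+\nu_3\big).$$
*If Assumption 1(ii) also holds, then*
$$\|\widehat{\mathcal W}-\mathcal W\|_F^2\lesssim\eta+\nu_2+\tau\sqrt{sr\Lambda/n^j}.$$

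### 4.2 Noisy Tensor Decomposition

The first lemma controls the noise over the whole relaxation. The second verifies the hypotheses of Theorem 1.

**Lemma 1.** *Let $q\le n^{K-j}$, and let $g_1,\dots,g_q$ be independent standard Gaussian vectors in $\mathbb R^{n^j}$. Then*
$$\mathbb E\sup_{P\in\mathfrak K}\Big|\sum_{c=1}^qg_c^\top Pg_c-q\operatorname{tr}P\Big|\lesssim a_j.$$

**Lemma 2.** *The ensemble (3) satisfies Assumption 1 with high probability. For any fixed $\mathcal W$ satisfying Assumption 1, with high probability,*
$$\|\mathcal E\|_\infty\le\ell,\qquad\nu_1\lesssim a_j,\qquad\nu_2\lesssim r^K+a_j,\qquad\nu_3\lesssim(r/n)^{j/2}.$$

**Theorem 2 (upper bounds).** *Let $j$ attain the minimum in (2). Let $\mathcal W$ be drawn from (3), or be any fixed tensor satisfying Assumption 1. With high probability, the following hold simultaneously for all $s$-sparse $\mathcal V$.*

*(a) If $\Lambda\ge\Lambda_{\rm comp}$, the two-step estimator satisfies*
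$$\frac{\|\widehat{\mathcal W}-\mathcal W\|_F^2}{\Lambda}\lesssim\sqrt{\frac{\Lambda_{\rm comp}}{\Lambda}}+\sqrt{\frac sN}.$$

*(b) If $\Lambda\ge\Lambda_{\rm stat}$, a constrained least squares estimator, not known to be efficient, satisfies the same bound with $\Lambda_{\rm stat}$ in place of $\Lambda_{\rm comp}$.*

The sparse component needs no computation. On the same event, the entries of $\mathcal Y$ exceeding $\tau$ in absolute value estimate $\mathcal V$ with squared error at most $4s\tau^2$. They give its exact support if its nonzero entries exceed $2\tau$ in absolute value. Note that $\tau\lesssim1$ whenever $\Lambda\le N$.

### 4.3 Lower Bounds

In this subsection $\mathcal W$ is drawn from (3), and $s\ge\sqrt{rnN}$.

**Theorem 3 (statistical lower bound).** *If a consistent estimator exists, then $\Lambda/\Lambda_{\rm stat}\to\infty$.*

For the computational bound, the adversary alters the covariance of the noise. The next lemma shows that a few random entries suffice to do this.

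**Lemma 3.** *Let $0<\alpha\le1/2$. Let $T$ be a symmetric $N\times N$ matrix with $\|T\|\le1/2$ whose rows have Euclidean norm at most $\alpha/(7\log^2n)$. Let $\Omega$ contain each entry with probability $\alpha$, independently of everything else. By overwriting only entries in $\Omega$, an adversary can turn $\mathcal E$ into a tensor whose law is within $o(1)$ of $N(0,I-T)$ in total variation.*

Let $\mathbb Q=N(0,I_N)$ be the law of pure noise.

**Theorem 4 (low-degree lower bound).** *Let $D=D(n)\ge1$, and suppose that*
$$\Lambda_{\rm stat}\le\Lambda\le\frac{\Lambda_{\rm comp}}{(D\log n)^{2K}}.$$
*There is an explicit distribution $\mathbb P$ on tensors with the following properties.*

*(a) An adversary restricted to an independent random set of density $s/(2N)$ can bring the law of $\mathcal Y$ within $o(1)$ of $\mathbb P$ in total variation.*

*(b) Uniformly over polynomials $f$ of degree at most $D$,*
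$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

*(c) Any consistent estimator yields, with polynomial additional time, a test that distinguishes $\mathbb P$ from $\mathbb Q$ with vanishing error.*

Theorem 4 is unconditional. When $\Lambda$ is polynomially smaller than $\Lambda_{\rm comp}$, it allows degree $n^{\Omega(1)}$. Property (b) is the standard evidence that no efficient test exists [20], but it does not prove this. We therefore state that step as a hypothesis.

**Corollary 1.** *For a sufficiently large $C$, suppose that $\sqrt{rnN}\le s\le N/(\log n)^C$.*

1. *Consistent recovery is possible if $\Lambda\ge(\log n)^C\Lambda_{\rm stat}$, and impossible if $\Lambda=O(\Lambda_{\rm stat})$.*
2. *It is possible in polynomial time if $\Lambda\ge(\log n)^C\Lambda_{\rm comp}$.*
3. *Assume that no polynomial-time test distinguishes, with vanishing error, the pairs in Theorem 4 with $D=\lceil\log^2n\rceil$. Then consistent recovery in polynomial time is impossible if $\Lambda\le\Lambda_{\rm comp}/(\log n)^C$.*

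The first two items follow from Theorems 2 and 3 and Section 5. For the third, consistency forces $\Lambda\ge\Lambda_{\rm stat}$ for large $n$ by Theorem 3, so Theorem 4(c) applies.

## 5 Algorithm

The inner minimum in (7) is a linear program with $O(N)$ variables and constraints. We replace it by its dual. The nuclear norm constraint in (6) has the usual semidefinite representation. Thus (7) is a semidefinite program of size $N^{O(1)}$.

The point $(\mathcal F,t)=(0,0)$ has value zero. Every feasible point of nonnegative value satisfies $\|\mathcal F\|_F^2\le t\le4\tau^2N$, so the search may be restricted to a bounded set. After $\mathcal F$ is restricted to the range of $I\otimes\Gamma$, small multiples of the identity give a strictly feasible point. The program can therefore be solved to additive accuracy one in polynomial time.

The proofs use only feasibility and comparisons of objective values. An approximate solution of nonnegative value therefore changes the bounds in Theorem 1 by $O(1)$, which is absorbed in Theorem 2. The estimator solves $K+1$ such programs. We make no claim that it is practical.

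## 6 Examples

We evaluate (2) in several regimes.

For bounded $r$, taking $j=K-1$ gives $\Lambda_{\rm comp}\asymp\sqrt N+s^2/N$. The interaction between corruption and computation is therefore invisible in the rank-one model.

Now let $r=n^\gamma$ and $s=\sqrt{Nr^K}$. This is the largest order of corruption that leaves the statistical threshold at $r^K$. If $\gamma(K-1)\ge K/2$, then the uncorrupted problem has no gap, by Theorem 2 with $s=0$. The table lists the exponent of $n$ in each threshold. Its last column gives the signal strength at which the bound of [18] becomes informative.

| $K$ | $r$ | $s$ | $\Lambda_{\rm comp}$ at $s=0$ | $\Lambda_{\rm stat}$ | $\Lambda_{\rm comp}$ | $rn^{K-1}+s$ |
|---|---|---|---|---|---|---|
| 3 | $n^{3/4}$ | $n^{21/8}$ | 9/4 | 9/4 | **19/8** | 11/4 |
| 6 | $n^{2/3}$ | $n^5$ | 4 | 4 | **13/3** | 17/3 |
| 10 | $n^{3/5}$ | $n^8$ | 6 | 6 | **34/5** | 48/5 |

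More generally, if $\gamma K\in\{2,\dots,K-1\}$, then the level $j=\gamma K$ is optimal up to a constant, and
$$\Lambda_{\rm stat}\asymp N^\gamma,\qquad\Lambda_{\rm comp}\asymp N^{(1+\gamma^2)/2}.$$
As $K$ grows and $\gamma$ decreases to $1/2$, the gap caused entirely by corruption approaches $N^{1/8}$. The corrupted fraction is then only about $N^{-1/4}$.

## 7 Conclusions

We have located the statistical and low-degree thresholds of robust tensor decomposition up to logarithmic factors, and attained the second in polynomial time. Heavier corruption forces an estimator to use more modes jointly, and this has a computational cost.

Two questions remain. Our adversary accepts random locations but chooses values after seeing the noise, so the threshold for corruption independent of the noise may be smaller. It would also be valuable to derive the hypothesis in Corollary 1 from a standard average-case assumption.

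## Appendix A. Proof of Theorem 1

Let $\mathcal Y_0=\mathcal W+\mathcal E$, so that $\|\mathcal Y_0\|_\infty\le\tau$. The tensors $\bar{\mathcal Y}$ and $\mathcal Y_0$ differ in at most $s$ entries, by at most $2\tau$ each. Hence $\mathcal Y_0\in\mathfrak B$. For every $\mathcal X\in\mathfrak B$, the difference $\mathcal D=\mathcal X-\mathcal Y_0$ satisfies
$$\|\mathcal D\|_1\le4s\tau,\qquad\|\mathcal D\|_F^2\le8s\tau^2. \tag{8}$$

The projector $P^*=\Pi_1\otimes\dots\otimes\Pi_j$ belongs to $\mathfrak K$. Indeed, (5) holds with $P_1=\Pi_1$. For (6), write $P^*$ as a product of three projectors according to the grouping of modes, and let $u,v,w$ be their vectorizations. Then $(P^*)^\flat=w(u\otimes v)^\top$. Take
$$Z=ww^\top/\|w\|^2,\qquad M=\|w\|^2(u\otimes v)(u\otimes v)^\top.$$
The block matrix is positive semidefinite, and $\operatorname{tr}M=\|M^R\|_{S_1}=\|u\|^2\|v\|^2\|w\|^2=r^j$.

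For a feasible point of (7), write $A=P\otimes\Gamma$. Then $0\preceq A\preceq I$, and the matrix constraint is equivalent to $t\ge0$ and
$$\langle\mathcal F,\mathcal X\rangle^2\le t\,\langle\mathcal X,A\mathcal X\rangle\quad\text{for all }\mathcal X. \tag{9}$$

**Step 1.** Let $A=P\otimes I$ be optimal, and put $A^*=P^*\otimes I$. By (9), the optimal value is at most
$$2\langle\mathcal F,\mathcal Y_0\rangle-t\le\langle\mathcal Y_0,A\mathcal Y_0\rangle.$$
The point $(P^*,A^*\mathcal Y_0,\|A^*\mathcal Y_0\|_F^2)$ is feasible. By (8), its value is at least
$$\langle\mathcal Y_0,A^*\mathcal Y_0\rangle-8s\tau\|A^*\mathcal Y_0\|_\infty.$$
Comparing these values and using $A^*\mathcal W=\mathcal W$ gives
$$\langle\mathcal W,(I-A)\mathcal W\rangle\le2\langle\mathcal W,(A-A^*)\mathcal E\rangle+\langle\mathcal E,(A-A^*)\mathcal E\rangle+8s\tau(\|\mathcal W\|_\infty+\nu_3).$$

The second term on the right is at most $2\nu_1$, since $\operatorname{tr}P\le\operatorname{tr}P^*$. For the first, let $\Pi'=\Pi_{j+1}\otimes\dots\otimes\Pi_K$. Every $P\in\mathfrak K$ satisfies
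$$|\langle\mathcal W,(P\otimes I)\mathcal E\rangle|=|\langle\mathcal W,(P\otimes\Pi')\mathcal E\rangle|\le\|\mathcal W\|_F\sqrt{\nu_2}.$$
Thus $\langle\mathcal W,(I-A)\mathcal W\rangle\lesssim\eta$.

By (5), we have $(I-\widehat\Pi_1)\otimes I\preceq2(I-P_1)\otimes I\preceq2(I-A)$. This proves the first claim for $k=1$, and the other modes are identical. Moreover $\widehat\Pi_1\preceq2P_1$, so for every $k$,
$$\operatorname{rank}\widehat\Pi_k\le2r,\qquad\max_i\|\widehat\Pi_ke_i\|^2\le2\ell r/n. \tag{10}$$

**Step 2.** Let $\Gamma=\widehat\Pi_{j+1}\otimes\dots\otimes\widehat\Pi_K$ and $\mathcal F_0=(I\otimes\Gamma)\mathcal W$. This tensor lies in the range of $P^*\otimes\Gamma$, so $(P^*,\mathcal F_0,\|\mathcal F_0\|_F^2)$ is feasible. By Step 1 and (10),
$$\|\mathcal W\|_F^2-\|\mathcal F_0\|_F^2\le\sum_{k>j}\|\mathcal W-\mathcal W\times_k\widehat\Pi_k\|_F^2\lesssim\eta,\qquad
|\langle\mathcal F_0,\mathcal E\rangle|\le\|\mathcal W\|_F\sqrt{\nu_2}.$$

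Fix the last $K-j$ indices of $\mathcal F_0$. By Assumption 1(ii) and (10), the $r$ entries of largest magnitude in the resulting subtensor have squared sum $\lesssim r\Lambda/N$. Every other entry therefore has magnitude $\lesssim\sqrt{\Lambda/N}$. Summed over all $n^{K-j}$ subtensors, the large entries have squared sum $\lesssim r\Lambda/n^j$. Splitting $\mathcal F_0$ into these two parts and using (8), we obtain
$$|\langle\mathcal F_0,\mathcal D\rangle|\lesssim s\tau\sqrt{\Lambda/N}+\tau\sqrt{sr\Lambda/n^j}.$$
Since $\langle\mathcal F_0,\mathcal W\rangle=\|\mathcal F_0\|_F^2$, the optimal value of (7) is at least $\|\mathcal W\|_F^2-\eta'$, where $\eta'\lesssim\eta+\tau\sqrt{sr\Lambda/n^j}$.

At the optimum, (9) gives $\|\widehat{\mathcal W}\|_F^2\le t$ and $|\langle\widehat{\mathcal W},\mathcal E\rangle|\le\sqrt{t\nu_2}$. The optimal value is nonnegative and $\mathcal Y_0\in\mathfrak B$, so
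$$\max\{0,\ \|\mathcal W\|_F^2-\eta'\}\le2\langle\widehat{\mathcal W},\mathcal W\rangle+2\sqrt{t\nu_2}-t.$$
The lower bound zero implies $\sqrt t\le2(\|\mathcal W\|_F+\sqrt{\nu_2})$. The other lower bound then gives
$$\|\widehat{\mathcal W}-\mathcal W\|_F^2\le t-2\langle\widehat{\mathcal W},\mathcal W\rangle+\|\mathcal W\|_F^2\le\eta'+4\|\mathcal W\|_F\sqrt{\nu_2}+4\nu_2.\qquad\blacksquare$$

## Appendix B. Proofs for Section 4.2

### Proof of Lemma 1

Let $g_c'$ be independent copies of the $g_c$. Jensen's inequality bounds the expectation in the lemma by
$$\mathbb E\sup_P\Big|\sum_c\big(g_c^\top Pg_c-g_c'^\top Pg_c'\big)\Big|=2\,\mathbb E\sup_P\Big|\sum_cg_c^\top Pg_c'\Big|.$$
The equality uses the symmetry of $P$ and the rotation $(g,g')\mapsto(g+g',g-g')/\sqrt2$.

View $g_c$ as $p$ matrices $G_{ic}\in\mathbb R^{m\times m}$, and likewise $g_c'$. Put $B_{ii'}=\sum_cG_{ic}\otimes G'_{i'c}$, and let $B$ have rows $\operatorname{vec}(B_{ii'})^\top$. Then $\sum_cg_c^\top Pg_c'=\langle P^\flat,B\rangle$. A Gram factorization of the block matrix in (6), followed by Cauchy–Schwarz, gives
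$$\langle P^\flat,B\rangle^2\le\operatorname{tr}Z\cdot\operatorname{tr}(BMB^\top)\le\langle M^R,S\rangle,\qquad S=\sum_{i,i'}B_{ii'}\otimes B_{ii'}.$$
Each $\operatorname{vec}(B_{ii'})$ has covariance $qI$, so $\langle M^R,\mathbb ES\rangle=p^2q\operatorname{tr}M$. Therefore
$$\sup_P\langle P^\flat,B\rangle^2\le r^j\big(p^2q+\|S-\mathbb ES\|\big).$$
Since $p^2q\le N$, it remains to prove $\mathbb E\|S-\mathbb ES\|\lesssim N$.

Write $[X]=(\mathbb E\|X\|^2)^{1/2}$. After a fixed permutation of rows and columns,
$$S=\sum_{c,c'}H_{cc'}\otimes H'_{cc'},\qquad H_{cc'}=\sum_iG_{ic}\otimes G_{ic'},$$
where the $H'_{cc'}$ are built from the independent copies. We have $\mathbb EH_{cc'}=\delta_{cc'}\,pJ$, where $J=\operatorname{vec}(I_m)\operatorname{vec}(I_m)^\top$ has norm $m$. Let $\widetilde H=H-\mathbb EH$. Since $\mathbb E\|G_{ic}\|^4\le Cm^2$, (F1) gives $[\widetilde H_{cc'}]\lesssim m\sqrt p$.

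Consider the terms with $c'<c$. The sums $\sum_{c'<c}H_{cc'}\otimes H'_{cc'}$ are martingale differences in $c$. Given $(g_c,g_c')$, their summands are independent and centered. Two applications of (F1) give
$$\Big[\sum_{c'<c}H_{cc'}\otimes H'_{cc'}\Big]\lesssim qm^2p.$$
The terms with $c'>c$ obey the same bound. The centered diagonal part is
$$\sum_c\big(\widetilde H_{cc}\otimes\widetilde H'_{cc}+pJ\otimes\widetilde H'_{cc}+\widetilde H_{cc}\otimes pJ\big),$$
and (F1) bounds its $[\cdot]$-norm by $m^2p\sqrt{pq}$, up to logarithms. Finally, $m^2p=n^j$, and both $p$ and $q$ are at most $n^{K-j}$ because $j<K$. All these bounds are therefore $\lesssim N$. $\blacksquare$

### Proof of Lemma 2

**The signal.** For fixed unit vectors $x,y$, the variable $y^\top U_kx$ is distributed as a coordinate of a random unit vector in $\mathbb R^n$. By (F3) and a union bound, with high probability,
$$\text{every submatrix of $U_k$ with at most $r$ rows has squared norm at most }\mu r/n, \tag{11}$$
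where $\mu=C\log n$. In particular $(\Pi_k)_{ii}\le\mu r/n$.

Condition on factors satisfying (11). The entries of $\mathcal W$ are Gaussian with variance at most $\mu^K\Lambda/N$. A union bound gives the required bound on $\|\mathcal W\|_\infty$, and Markov's inequality gives the one on $\|\mathcal W\|_F$. This proves (i).

For (ii), let $U_J$ consist of the rows of $U_1\otimes\dots\otimes U_j$ indexed by $J$. It is a submatrix of a Kronecker product of matrices covered by (11), so $\|U_J\|^2\le(\mu r/n)^j$. The square root of the sum in (ii) is at most the maximum of
$$\langle\mathcal G,\ U_J^\top y\otimes x_{j+1}\otimes\dots\otimes x_K\rangle$$
over the unit balls $y\in\mathbb R^J$ and $x_k\in\mathbb R^r$. Each value is Gaussian with variance at most $\beta(\mu r/n)^j$. By (F3) and a union bound over $J$, the squared maximum is at most $Cr\log n\cdot\beta(\mu r/n)^j$ for all $J$. This proves (ii).

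**The noise.** The bounds on $\|\mathcal E\|_\infty$ and $\nu_3$ are Gaussian union bounds. For $\nu_3$, each entry has variance at most $(\ell r/n)^j$. The bound on $\nu_1$ follows from Lemma 1 and Markov's inequality.

For $\nu_2$, first fix $\Gamma=\Gamma_{j+1}\otimes\dots\otimes\Gamma_K$, which has rank $q\le\min(2r,n)^{K-j}$. The function
$$f_\Gamma(\mathcal E)=\sup_{P\in\mathfrak K}\|(P\otimes\Gamma)^{1/2}\mathcal E\|_F$$
is 1-Lipschitz. Lemma 1 gives $\mathbb Ef_\Gamma^2\lesssim qr^j+a_j\lesssim r^K+a_j$. The possible $\Gamma$ have a $1/N$-net in operator norm of size $\exp(Crn\log n)$. Gaussian concentration gives $f_\Gamma^2\lesssim r^K+a_j+rn$ throughout the net. Passing to arbitrary $\Gamma$ adds at most $\|\mathcal E\|_F^2/N\lesssim1$. Since $rn\le a_j$, the claim follows. $\blacksquare$

### Proof of Theorem 2

(a) Substitute Lemma 2 into Theorem 1. Use $\tau\lesssim1+\sqrt{\Lambda/N}$ and $sr/n^j\le b_j\le s$. The squared error is then bounded, up to logarithms, by
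$$r^K+a_j+b_j+\sqrt{\Lambda\Big(r^K+a_j+b_j+\frac{s^2}N\Big)}+\Lambda\sqrt{\frac sN}.$$
For $\Lambda\ge\Lambda_{\rm comp}$, this is the stated bound.

(b) Minimize $\|\bar{\mathcal Y}-\mathcal X\|_F$ over tensors of multilinear rank at most $r$ with $\|\mathcal X\|_\infty\le\ell\sqrt{\Lambda/N}$. The error $\Delta$ has multilinear rank at most $2r$. Since $\mathcal W$ is feasible, (4) gives
$$\|\Delta\|_F^2\le2\langle\Delta,\mathcal E\rangle+2\langle\Delta,\bar{\mathcal Y}-\mathcal Y_0\rangle\le C\|\Delta\|_F\sqrt{r^K+rn}+8s\tau\ell\sqrt{\Lambda/N}.$$
Hence $\|\Delta\|_F^2\lesssim r^K+rn+\sqrt{\Lambda s^2/N}+\Lambda s/N$, which implies the claim. $\blacksquare$

## Appendix C. Proofs for Section 4.3

### Proof of Theorem 3

Since $s^2/N\ge rn$, it suffices to rule out consistency along a subsequence on which $\Lambda\le Lr^K$ or $\Lambda\le Ls^2/N$, for a constant $L\ge1$.

We use one observation in both cases. Suppose that, given some information that determines $\widehat{\mathcal W}$, the signal is Gaussian with covariance $v\Pi$. By Anderson's inequality, the squared error stochastically dominates $v\chi^2_{r^K}$. It therefore exceeds $vr^K/3$ with probability at least $1/2$.

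If $\Lambda\le Lr^K$, take $\mathcal V=0$ and reveal the factors. Then $v=\beta/(1+\beta)$, so $vr^K\ge\Lambda/(1+L)$. This rules out consistency.

If $\Lambda\le Ls^2/N$, let $\varepsilon=1/(25L)$. Write $\mathcal W=\mathcal W'+\mathcal W''$, with the same factors and independent cores of variances $(1-\varepsilon)\beta$ and $\varepsilon\beta$. Couple $N(\mathcal W_\omega,1)$ and $N(\mathcal W'_\omega,1)$ maximally, independently over entries $\omega$. The expected number of disagreements is at most
$$\mathbb E\|\mathcal W''\|_1\le\sqrt{N\varepsilon\Lambda}\le s/5.$$
With probability at least $4/5$, the adversary can thus present $\mathcal W'$ plus independent noise. For those data the observation applies with $v=\varepsilon\beta$. The squared error consequently exceeds $\varepsilon\Lambda/3$ with probability at least $3/10$. $\blacksquare$

### Proof of Lemma 3

Put $\theta=\alpha/(7\log^2n)$ and order the entries. Under the target law $N(0,I-T)$, entry $\omega$ has conditional law $N(m_\omega,v_\omega)$ given the earlier entries. The covariance matrix of those entries is at least $I/2$. Their covariance with entry $\omega$ is a vector of norm at most $\theta$. Hence
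$$\operatorname{Var}m_\omega\le2\theta^2,\qquad|v_\omega-1|=|T_{\omega\omega}+\operatorname{Var}m_\omega|\le2\theta.$$
Each $m_\omega$ is centered Gaussian. Under the target law, all of them therefore satisfy $|m_\omega|\le\theta\log n$ with high probability.

Let $\varphi$ be the standard Gaussian density and $\varphi_\omega$ the conditional density. If $|m_\omega|\le\theta\log n$ and $|x|\le\log n$, then
$$\Big|\log\frac{\varphi_\omega(x)}{\varphi(x)}\Big|=\Big|\frac{x^2(v_\omega-1)+2xm_\omega-m_\omega^2}{2v_\omega}-\frac{\log v_\omega}{2}\Big|\le7\theta\log^2n=\alpha.$$
Thus $\psi_\omega=\varphi_\omega-(1-\alpha)\varphi\,\mathbf 1_{[-\log n,\log n]}$ is nonnegative.

The adversary processes the entries in order, computing $m_\omega$ from the values already produced. If $\omega\in\Omega$ and $|m_\omega|\le\theta\log n$, it overwrites the entry with a sample from the density proportional to $\psi_\omega$. Otherwise it leaves the entry alone.

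The original entry and its membership in $\Omega$ are independent of the past. Whenever $|m_\omega|\le\theta\log n$, the resulting conditional law is therefore within $\Pr(|N(0,1)|>\log n)=n^{-\omega(1)}$ of $\varphi_\omega$. Coupling the two processes entry by entry gives total variation distance $o(1)$. $\blacksquare$

### Proof of Theorem 4

**Choice of level.** Put $R=\Lambda_{\rm comp}/4$. For large $n$, the hypothesis gives $R\ge\Lambda_{\rm stat}$. By (2), it follows that $\max(a_i,b_i)\ge R$ for $2\le i\le K-1$. Also $b_1\ge b_2$, and $b_1\ge a_2$ because $s\ge\sqrt{rnN}$. Thus $b_1\ge R$.

Let $j$ be the largest index in $\{1,\dots,K-1\}$ with $b_j\ge R$. Then
$$d_j=b_j^2N/s^2\ge R^2/\Lambda_{\rm stat}\ge R.$$
If $j<K-1$, maximality gives $a_{j+1}\ge R$. If $j=K-1$, then $a_K=(rn)^{K/2}\ge d_{K-1}\ge R$. In both cases,
$$\Lambda\le\rho\min(a_{j+1},b_j,d_j),\qquad\rho=4(D\log n)^{-2K}. \tag{12}$$

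**The hard distribution.** Let $Q_k=\Pi_k-(r/n)I$. This matrix has trace zero and norm at most one. For $S\subset[K]$, let $Q_S$ act by $Q_k$ on the modes in $S$ and by the identity on the others. Expanding $\Pi$, we split the covariance of the signal as $\beta\Pi=T+\Sigma$, where
$$T=\beta\sum_{|S|\le j}(r/n)^{K-|S|}Q_S,\qquad\Sigma=\beta\sum_{|S|>j}(r/n)^{K-|S|}Q_S.$$
The adversary will cancel $T$, the part that can be seen from $j$ modes at a time. By (12),
$$\|T\|\le2^K\beta(r/n)^{K-j}=2^K\Lambda/d_j\le1/2.$$

Given the factors, let $\mathcal E'\sim N(0,I-T)$ be independent of the core. Define $\mathbb P$ as the law of $\mathcal W+\mathcal E'$. Equivalently, $\mathbb P$ is the mixture of $N(0,I+\Sigma)$ over Haar factors.

**Part (a).** On the event (11), every row of $Q_k$ has norm at most $2\sqrt{\mu r/n}$. Every row of $T$ therefore has norm at most
$$C\mu^{K/2}\beta(r/n)^{K-j/2}=C\mu^{K/2}\frac{\Lambda}{b_j}\cdot\frac sN.$$
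By (12), this is $o\big(s/(N\log^2n)\big)$. Apply Lemma 3 conditionally on $\mathcal W$, with $\alpha=s/(2N)$. The adversary does nothing if (11) fails or if $|\Omega|>s$, and both events have probability $o(1)$. This proves (a). It also shows that the pairs $(\mathcal W,\mathcal Y)$ and $(\mathcal W,\mathcal W+\mathcal E')$ are within $o(1)$ in total variation.

**Part (b).** Define the symmetric Hermite tensors $\mathcal H_d$ by
$$e^{\langle x,y\rangle-\|x\|^2/2}=\sum_{d\ge0}\frac{\langle\mathcal H_d(y),x^{\otimes d}\rangle}{d!}.$$
Expanding $f$ in Hermite polynomials and applying Cauchy–Schwarz gives
$$(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le\operatorname{Var}_{\mathbb Q}f\cdot\sum_{d=1}^D\frac{\|\mathbb E_{\mathbb P}\mathcal H_d\|_F^2}{d!}. \tag{13}$$

Under $N(0,I+\Sigma)$, the generating function has mean $e^{x^\top\Sigma x/2}$. The odd terms in (13) therefore vanish, and
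$$\mathbb E_{\mathbb P}\mathcal H_{2u}=\frac{(2u)!}{2^uu!}\operatorname{Sym}\big(\mathbb E\,\Sigma^{\otimes u}\big).$$
Symmetrization is an orthogonal projection, and $\binom{2u}u\le4^u$. For an independent copy $\Sigma'$, it follows that
$$\frac{\|\mathbb E_{\mathbb P}\mathcal H_{2u}\|_F^2}{(2u)!}\le\|\mathbb E\,\Sigma^{\otimes u}\|_F^2=\mathbb E\langle\Sigma,\Sigma'\rangle^u. \tag{14}$$

Because the $Q_k$ are traceless, terms with different sets $S$ are orthogonal. Hence
$$\langle\Sigma,\Sigma'\rangle=\beta^2\sum_{|S|>j}(r^2/n)^{K-|S|}\prod_{k\in S}\xi_k,\qquad\xi_k=\|U_k^\top U_k'\|_F^2-\frac{r^2}n.$$
The $\xi_k$ are independent. The variable $\zeta=\|U_k^\top U_k'\|_F$ is distributed as the Frobenius norm of an $r\times r$ corner of a Haar rotation, and $\mathbb E\zeta^2=r^2/n$. Put $\tilde\zeta=\zeta-\mathbb E\zeta$. Then $\xi_k=2(\mathbb E\zeta)\tilde\zeta+\tilde\zeta^2-\mathbb E\tilde\zeta^2$, so (F2) gives $\|\xi_k\|_{L^u}\le Cur/n$. Consequently,
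$$\|\langle\Sigma,\Sigma'\rangle\|_{L^u}\le Cu^K\max_{i>j}\frac{\beta^2r^{2K-i}}{N}=Cu^K\frac{\Lambda^2}{a_{j+1}^2}\le Cu^K\rho^2.$$
By (14), the sum in (13) is at most $\sum_{u\ge1}(CD^K\rho^2)^u=o(1)$. This proves (b).

**Part (c).** Suppose that $\widehat{\mathcal W}$ is consistent. By Theorem 3, $\Lambda/\Lambda_{\rm stat}\to\infty$. By part (a), the estimator is also consistent on the input $\mathcal W+\mathcal E'$.

Let $\Gamma_k$ project onto the top $r$ left singular vectors of the mode-$k$ unfolding of $\widehat{\mathcal W}$, and put $\Gamma=\Gamma_1\otimes\dots\otimes\Gamma_K$. The test declares $\mathbb P$ when
$$\|\Gamma\mathcal Y\|_F^2\ge\sqrt{\Lambda\Lambda_{\rm stat}}.$$

Under $\mathbb Q$, (4) bounds the statistic by $C\Lambda_{\rm stat}$ with high probability, whatever the estimator outputs. This is below the cutoff.

Under $\mathbb P$, the Eckart–Young theorem, applied in each mode, gives $\|\widehat{\mathcal W}-\Gamma\widehat{\mathcal W}\|_F\le\sqrt K\|\widehat{\mathcal W}-\mathcal W\|_F$. Hence $\|\mathcal W-\Gamma\mathcal W\|_F/\sqrt\Lambda\to0$ in probability. Applying (4) to $\mathcal E'$ conditionally on the factors shows that $\|\Gamma\mathcal E'\|_F/\sqrt\Lambda\to0$ as well. Finally, $\|\mathcal W\|_F^2/\Lambda$ is distributed as $\chi^2_{r^K}/r^K$, and so is bounded away from zero in probability. The statistic therefore exceeds the cutoff with high probability. $\blacksquare$
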